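# The Optimal Sample Complexity of Learning Adversary Behavior in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender in a Stackelberg Security Game (SSG) often fits a behavioral model to past attacks and then plans against it. Sinha, Kar and Tambe proved that the generalized SUQR model on $T$ targets can be learned to excess log loss $\alpha$, with confidence $1-\delta$, from $O(\alpha^{-2}(T\log(T/\alpha)+\log(1/\delta)))$ samples. We determine the true answer in their setting. With $K$ defender resources and a fixed parameter range, it is

$$\Theta\left(\frac{T+\log(1/\delta)}{\alpha}+\min\left\{\frac{K}{T\alpha^2},\frac T\alpha\right\}\log\frac1\delta\right),$$

and maximum likelihood attains it. The second term is necessary for every learner that returns one SUQR model, and it disappears if the learner may return a mixture. We also find the optimal sample complexity for large parameter ranges. In that regime, if coverage deters attacks, the $\alpha^{-2}$ term grows with the number of resources instead of the number of targets, up to logarithms. Finally, for the non-parametric Lipschitz model we replace the known $T^{T+1}/\alpha^{T+2}$ term by $(\Theta(K/\alpha))^T$, with a lower bound of the same form.

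## 1. Introduction

In an SSG, a defender spreads $K$ resources over $T$ targets, and an adversary chooses a target after seeing the coverage probabilities. Human adversaries do not best-respond, so their response is estimated from data. The standard model for this purpose is the subjective utility quantal response (SUQR) model [2].

Sinha, Kar and Tambe [1] posed this estimation problem in the agnostic PAC model, where the data need not follow any model in the class. Write $\lambda=\log(1/\delta)$, and let $M$ be the range of the model's scores. Their bound for generalized SUQR [1, Theorem 2], with the dependence on $M$ restored, is

$$O\left(\frac{M^2}{\alpha^2}\Big(T\log\frac{MT}{\alpha}+\lambda\Big)\right).\tag{1}$$

They give no lower bound. This leaves three questions. Is $\alpha^{-2}$ necessary? Does the scarcity of resources, $K\ll T$, help? Is maximum likelihood the best method?

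Our *first contribution*, and main result, is the exact order of the sample complexity when $M$ is a constant, as it is in the statement in [1] (Theorem 1). At fixed confidence the order is $T/\alpha$. The dependence on confidence has three regimes, and for $\alpha\le K/T^2$ the answer is the product $T\lambda/\alpha$. A learner that mixes $O(T)$ SUQR models needs only $(T+\lambda)/\alpha$ samples, which is optimal among all learners (Theorem 5).

Our *second contribution* concerns the dependence on $M$. Maximum likelihood always succeeds with $O(M\min\{M,\log T\}(T+\lambda)/\alpha^2)$ samples. This is optimal for learners that return one model when $M\ge64\log(T/\alpha)$ (Theorem 2).

Our *third contribution* treats adversaries who are deterred by coverage. In the same range of $M$, the optimal sample complexity falls to $T/\alpha+M(K+\lambda)/\alpha^2$, up to logarithmic factors (Theorem 3).

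Our *fourth contribution* is a pair of bounds for the non-parametric Lipschitz (NPL) class whose leading terms agree up to the constant in the base of the exponential (Theorem 4).

We also derive a utility guarantee for the defender. The paper is theoretical and reports no experiments. Proofs omitted from the main text are in the Appendix.

## 2. Related Work

The closest work is [1], whose classes and loss we keep. Haghtalab et al. [3] showed that three well-separated defender strategies suffice to learn generalized SUQR. They assume that the adversary follows the model, whereas our sample bounds hold for every distribution.

General results on exp-concave losses give $1/\alpha$ rates for empirical risk minimization (ERM). Puchkin and Zhivotovskiy [4], improving on Mehta [5], prove a bound proportional to the dimension plus $\lambda$, multiplied by a ratio of squared gradient to curvature. For SUQR this ratio is of order $T$ even when $M$ is constant. Their theorem therefore gives $O(T(T+\lambda)/\alpha)$, which exceeds our bound by a factor $T$ at fixed confidence. Chardon et al. [6] obtain sharp bounds for binary logistic regression under assumptions on the covariates, which we do not make.

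Hazan et al. [7] showed that proper logistic regression has slow rates when the parameters are large. Foster et al. [8] showed that improper learners avoid this. The high-probability method of van der Hoeven et al. [9], applied to SUQR, needs $(T+\lambda)/\alpha$ samples up to logarithms, and $O((T\log(1/\alpha)+\lambda)/\alpha)$ for constant $M$. Theorem 5 removes the last logarithm, using the aggregation theorem of Lecué and Rigollet [10].

Several of our tools are borrowed. Localization, chaining and the testing argument are standard (see, e.g., [11]). Carmon et al. [13] analyze ERM by splitting a convex loss into a linear part and a nonnegative remainder, as we do. Comparing that remainder with the Hessian follows Bach [14]. Our proper lower bounds for SUQR build on an idea of [7], namely to hide information in rare points where the loss is almost linear. The NPL upper bound applies Dudley's multiscale argument [15].

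## 3. SSG Preliminaries

The defender's mixed strategies form the set $X=\{x\in[0,1]^T:\sum_i x_i\le K\}$. A score function $h:X\to\mathbb R^T$ with $h_T=0$ defines the response

$$q^h_i(x)=\frac{e^{h_i(x)}}{\sum_j e^{h_j(x)}}.$$

Adding the same number to all scores leaves the response unchanged.

**Generalized SUQR.** Put $B=M/4$. As in [1], target $i$ has score $wx_i+c_i$, up to a common shift, and $\theta=(w,c)$ ranges over the $T$-dimensional cube

$$\Theta=\{(w,c):|w|\le B,\ |c_i|\le B,\ c_T=0\}.$$

With $\kappa=e^{3B}$, all $\theta\in\Theta$ and $x\in X$ satisfy

$$\frac1{\kappa T}\le q_i^\theta(x)\le\frac\kappa T.\tag{2}$$

The *deterred* class is $\Theta^-=\{\theta\in\Theta:w\le0\}$. This is the sign found in practice. For example, [2] reports $w=-9.85$.

**NPL.** The class $\mathcal H_L$ consists of all $h$ with $h_T=0$ whose components take values in $[-M/2,M/2]$ and are $L$-Lipschitz in the $\ell_1$ norm.

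## 4. Learning Framework for SSG

The learner sees $m$ independent draws from an arbitrary distribution $P$ on $X\times[T]$. We write $Pf$ for the mean of $f$, $P_mf$ for its sample mean, and $\nu=P-P_m$. The loss and risk are

$$\ell_h(x,y)=-\log q^h_y(x),\qquad R(h)=P\ell_h.$$

The loss is nonnegative, convex in the scores, and 2-Lipschitz in their sup norm. In particular, $|\ell_\theta-\ell_{\theta'}|\le4\|\theta-\theta'\|_\infty$.

**PAC learnability.** A learner *succeeds* on a class $\mathcal H$ if, for every $P$, its output has risk at most $\min_{\mathcal H}R+\alpha$ with probability at least $1-\delta$. It is *proper* if its output lies in $\mathcal H$, as for the learners of [1]. Let $m_{\rm prop}(\mathcal H)$ be the least sample size at which some proper learner succeeds. Define $m_{\rm all}(\mathcal H)$ likewise for learners that may output any response function. Learners may be randomized.

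**Conventions.** Throughout, $T\ge4$, $K\in\{1,\dots,T\}$, $M\ge4$ and $\alpha,\delta\in(0,1/200]$.

| Notation | Meaning |
|---|---|
| $\lambda,\ \Lambda$ | $\log(1/\delta)$ and $\log(MT/\alpha)$ |
| $C,\ \lesssim,\ \asymp$ | a universal constant, and relations up to universal constants |
| $\lesssim_M,\ \asymp_M$ | relations up to a factor $e^{O(M)}$ |
| $\lVert\cdot\rVert,\ e_i$ | Euclidean norm and standard basis |
| $\Pi$ | the map that subtracts from a vector the mean of its coordinates |
| $W(g;S)$ | $\mathbb E\sup_{h,h'\in S}\nu(g_h-g_{h'})$ for a family $(g_h)$ |

## 5. Sample Complexity

We begin with two standard tools. The first replaces uniform convergence over the whole class by convergence near the optimum.

**Lemma 1.** *Let $\mathcal H$ be a convex subset of one of the above classes, let $h^\circ\in\mathcal H$ and $\beta>0$, and put $S=\{h\in\mathcal H:R(h)\le R(h^\circ)+\beta\}$. Suppose that $f_h=\ell_h-\ell_{h^\circ}$ satisfies $|f_h|\le b$ and $Pf_h^2\le V$ on $S$, and that*

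$$W(\ell;S)\le\beta/8,\qquad m\ge C\lambda\,(V/\beta^2+b/\beta).$$

*Then, with probability at least $1-\delta$, every $h\in\mathcal H$ with $P_mf_h\le\beta/2$ lies in $S$. If $h^\circ$ minimizes $R$, then on the same event $P_mf_h\ge-\beta/3$ for all $h\in\mathcal H$.*

*Proof.* Let $Z=\sup_S\nu f_h$. Bousquet's inequality [12] gives, with probability at least $1-\delta$,

$$Z\le2\mathbb EZ+C'\big(\sqrt{V\lambda/m}+b\lambda/m\big)\le\beta/3,$$

where $C'$ is universal. If $h\notin S$, the segment from $h^\circ$ to $h$ contains a point $h'$ with $Pf_{h'}=\beta$. Then $P_mf_{h'}\ge2\beta/3$, and convexity gives $P_mf_h\ge2\beta/3$. If $h\in S$, then $P_mf_h\ge Pf_h-\beta/3$. Both claims follow. ∎

The second tool yields all our lower bounds.

**Lemma 2.** *Let $0<\epsilon\le1/2$. Let the distributions $P_\sigma$, $\sigma\in\{\pm1\}^k$, have densities with respect to $P_0$ that lie in $[1-\epsilon,1+\epsilon]$ and equal 1 outside a common set of $P_0$-mass $\rho$. Suppose that, under every $P_\sigma$, an estimator $\hat\sigma\in[-1,1]^k$ based on $m$ samples satisfies $\langle\sigma,\hat\sigma\rangle\ge k/32$ with probability at least $1-\delta$. Then $m\gtrsim(k+\lambda)/(\rho\epsilon^2)$.*

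### 5.1 Parametric case: Generalized SUQR

Let $\Theta_0$ be $\Theta$ with $w$ restricted to a closed interval. This covers $\Theta$, $\Theta^-$ and the classes with a fixed slope. Let $\theta^*$ minimize $R$ on $\Theta_0$, and put

$$\mathcal E(\theta)=R(\theta)-R(\theta^*),\qquad S_\beta=\{\theta\in\Theta_0:\mathcal E(\theta)\le\beta\}.$$

Write $q=q^{\theta^*}(x)$. For a direction $\Delta=(v,u)$ with $u_T=0$, write $s=vx+u$ and $G_\Delta=\langle q-e_y,s\rangle$. Direct calculation gives

$$\ell_\theta-\ell_{\theta^*}=G_{\theta-\theta^*}+D_\theta,\qquad D_\theta=\mathrm{KL}(q\,\|\,q^\theta(x))\ge0.\tag{3}$$

Let $\pi_i=P(y=i)$, $\bar q_i=Pq_i$ and $\gamma=P(\langle q,x\rangle-x_y)$. The partial derivatives of $R$ at $\theta^*$ are $\gamma$ and $\bar q_i-\pi_i$. Since $\Theta_0$ is a box, first-order optimality holds separately in each coordinate. Hence, for $\theta\in\Theta_0$ and $\theta-\theta^*=(v,u)$,

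$$\mathcal E(\theta)=|\gamma v|+\sum_i|\pi_i-\bar q_i|\,|u_i|+PD_\theta.\tag{4}$$

Identity (4) takes the place of an assumption that the model is correct. A target may be attacked far more often than $\theta^*$ predicts, which makes its gradient noisy. But changing that target's intercept then has a first-order cost.

We control nonnegative families, such as $D_\theta$, by chaining. For $S\subseteq\Theta$, let $\epsilon_j=2B2^{-j}$, let $N_j$ be the least size of an $\epsilon_j$-net contained in $S$ for the sup norm, and put

$$A_J=\Big(\sum_{j=1}^J\sqrt{\epsilon_j\log(2N_j)}\Big)^2.$$

Subdividing the cube gives $N_j\le2^{jT}$, so $A_\infty\lesssim BT$.

**Lemma 3.** *Suppose that $|g_\theta-g_{\theta'}|\le8\|\theta-\theta'\|_\infty$ and $P|g_\theta-g_{\theta'}|\le\Gamma$ on $S$. Then, for $0\le J\le\infty$,*

$$W(g;S)\lesssim\sqrt{\frac{\Gamma A_J}m}+\frac{A_J}m+\mathbb E\sup_{\substack{\theta,\theta'\in S\\ \|\theta-\theta'\|_\infty\le\epsilon_J}}\nu(g_\theta-g_{\theta'}).$$

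*The last term is absent when $J=\infty$.*

The next lemma is the core of the main theorem. The worst-case variance contains the factor $T$ that appears in [4]. However, this factor does not get multiplied by the dimension in the expected supremum.

**Lemma 4.** *For every $\beta>0$,*

$$W(\ell;S_\beta)\lesssim_M\sqrt{T\beta/m}+T/m.$$

*Moreover, every $\theta=\theta^*+(v,u)\in S_\beta$ satisfies*

$$P(\ell_\theta-\ell_{\theta^*})^2\lesssim_M\min\{T\beta,\ \beta+v^2K/T\}.$$

*Proof.* Let $\Delta=(v,u)$, and put

$$\mu=Px,\qquad z=\Pi(x-\mu),\qquad \eta^2=P\|z\|^2,\qquad a=\Pi(u+v\mu).$$

Then $\Pi s=a+vz$ and $Pz=0$. The second derivative of $t\mapsto D_{\theta^*+t\Delta}$ is the variance of the coordinates of $s$ under $q^{\theta^*+t\Delta}(x)$. By (2), it is at least $\|\Pi s\|^2/(\kappa T)$. The value and first derivative vanish at $t=0$, so (4) gives

$$P\|\Pi s\|^2=\|a\|^2+v^2\eta^2\le2\kappa T\beta.\tag{5}$$

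*The expected supremum.* We have $G_\Delta=\langle q-e_y,a\rangle+v\langle q-e_y,z\rangle$. Since $\|q-e_y\|^2\le2$,

$$\mathbb E\|\nu(q-e_y)\|\le\sqrt{2/m},\qquad \mathbb E|\nu\langle q-e_y,z\rangle|\le\eta\sqrt{2/m}.$$

By (5), the linear part of (3) therefore contributes at most $C\sqrt{\kappa T\beta/m}$ to $W$. Lemma 3 with $\Gamma=2\beta$ and $J=\infty$ gives $W(D;S_\beta)\lesssim\sqrt{BT\beta/m}+BT/m$. This proves the first claim.

*The second moment.* Let $f=\ell_\theta-\ell_{\theta^*}$. For any $s'$ that differs from $s$ by a constant vector,

$$f=\int_0^1\langle q^{\theta^*+t\Delta}(x)-e_y,\ s'\rangle\,dt.$$

Taking $s'=\Pi s$ gives $Pf^2\le4\kappa T\beta$.

Now let $\tilde u=\Pi u$ and $\omega=\beta+v^2K/T$. Taking $s'=\tilde u+vx$ gives

$$|f|\le|\tilde u_y|+|v|x_y+\frac\kappa T\big(\|\tilde u\|_1+|v|K\big).\tag{6}$$

Since $\|\mu\|^2\le K$, inequality (5) implies $\|\tilde u\|^2/T\lesssim_M\omega$. So the square of the last term in (6) is $\lesssim_M\omega$. For the middle term, (2) and (4) give

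$$v^2Px_y^2\le v^2Px_y\le v^2(\kappa K/T+|\gamma|)\le\kappa v^2K/T+2B\beta.$$

For the first term, let $d_i^+$ and $d_i^-$ be the positive and negative parts of $\pi_i-\bar q_i$. They have equal sums, and $d_i^-\le\bar q_i$. Let $\bar u=u_i-\tilde u_i$ be the mean coordinate of $u$. Then

$$\sum_i d_i^+\tilde u_i^2\le2\sum_i d_i^+u_i^2+2\sum_i d_i^-\bar u^2\le4\sum_i|\pi_i-\bar q_i|u_i^2+4\sum_i\bar q_i\tilde u_i^2.$$

Using $\pi_i\le\bar q_i+d_i^+$ together with (2) and (4), we get $P\tilde u_y^2\le8B\beta+5\kappa\|\tilde u\|^2/T\lesssim_M\omega$. ∎

Both branches of the variance bound reflect real obstacles.

**Lemma 5.**

*(a) Both $m_{\rm all}(\Theta)$ and $m_{\rm all}(\Theta^-)$ are $\gtrsim(T+\lambda)/\alpha$.*

*(b) $m_{\rm prop}(\Theta)\gtrsim\lambda\min\{K/(T\alpha^2),\ T/\alpha\}$.*

Combining these lemmas gives the main result.

**Theorem 1.** *For generalized SUQR,*

$$m_{\rm prop}(\Theta)\asymp_M\frac{T+\lambda}\alpha+\lambda\min\left\{\frac K{T\alpha^2},\frac T\alpha\right\}.$$

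*The upper bound holds for every learner that minimizes empirical risk to within $\alpha/2$. The constant in the lower bound is universal.*

*Proof.* Apply Lemma 1 with $h^\circ=\theta^*$, $\beta=\alpha$ and $b=8B$. By Lemma 4, the condition on $W$ holds once $m\gtrsim_MT/\alpha$, and we may take $V\lesssim_M\alpha+\min\{K/T,T\alpha\}$. This gives the upper bound. Lemma 5 gives the lower bound. ∎

For constant $M$, the theorem has three regimes.

| Accuracy | Order of $m_{\rm prop}(\Theta)$ |
|---|---|
| $\alpha\ge K/T$ | $(T+\lambda)/\alpha$ |
| $K/T^2\le\alpha\le K/T$ | $T/\alpha+K\lambda/(T\alpha^2)$ |
| $\alpha\le K/T^2$ | $T\lambda/\alpha$ |

The upper constant in Theorem 1 grows exponentially with $M$. For large $M$, the behavior is in fact different.

**Lemma 6.** *If $M\ge64\log(T/\alpha)$, then*

$$m_{\rm prop}(\Theta)\gtrsim\frac{M(T+\lambda)\log T}{\alpha^2},\qquad m_{\rm prop}(\Theta^-)\gtrsim\frac{M(K+\lambda)\log(2K)}{\alpha^2}.$$

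**Theorem 2.** *For every $M$, ERM succeeds on $\Theta$ with*

$$C\,\frac{M\min\{M,\log T\}\,(T+\lambda)}{\alpha^2}$$

*samples. If $M\ge64\log(T/\alpha)$, then $m_{\rm prop}(\Theta)\asymp M(T+\lambda)\log T/\alpha^2$.*

*Proof.* The parameter $0$ has risk $\log T$, and losses are nonnegative. So for $\theta,\theta'\in S_\alpha$,

$$P|\ell_\theta-\ell_{\theta'}|\le R(\theta)+R(\theta')\le3\log T.\tag{7}$$

Apply Lemma 3 with $\Gamma=\min\{8B,3\log T\}$ and $J=\infty$. Then apply Lemma 1 with $b=8B$ and $V=8B\Gamma$. The lower bound is Lemma 6. ∎

Up to a universal constant, this bound is never larger than (1). For large $M$ it saves a factor of order at least $M$ in the term involving $T$.

### 5.2 Parametric case: Deterred adversaries

When $w\le0$, the defender can make a low-valued target the favorite only by covering all the better ones. With few resources, this is possible for only a few targets. To use this fact, define the convex set

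$$\Theta'=\Big\{(w,c)\in\Theta^-:\ \sum_i\big(c_i-\min_lc_l-\Lambda\big)_+\le KB\Big\}.$$

**Lemma 7.**

*(a) For every $\theta\in\Theta^-$ there is $\theta'\in\Theta'$ with $\ell_{\theta'}\le\ell_\theta+\alpha/4$ everywhere.*

*(b) For $4\Lambda\le\epsilon\le2B$, every subset of $\Theta'$ contains a sup-norm $\epsilon$-net whose size $N$ satisfies $\epsilon\log(2N)\lesssim KB\log T$.*

*(c) Every $\theta\in\Theta^-$ satisfies $\sum_i\sup_xq_i^\theta(x)\le4KB$.*

The sum in (c) is the Shtarkov sum [16] of the responses as $x$ varies. We use it to bound the number of directions in which the noise can greatly exceed the curvature.

**Lemma 8.** *Let $\Theta_0=\Theta^-$ and $\mathcal D=\{\theta-\theta':\theta,\theta'\in S_\alpha,\ \|\theta-\theta'\|_\infty\le8\Lambda\}$. Then*

$$\mathbb E\sup_{\Delta\in\mathcal D}\nu G_\Delta\lesssim\sqrt{(KB\Lambda^2+\alpha T\Lambda)/m}.$$

**Theorem 3.** *For every $M$, ERM over $\Theta'$ succeeds on $\Theta^-$ with*

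$$C\left(\frac{T\Lambda^2}\alpha+\frac{M(K\Lambda^4+\lambda\log T)}{\alpha^2}\right)$$

*samples. If $M\ge64\log(T/\alpha)$, then $m_{\rm prop}(\Theta^-)\gtrsim T/\alpha+M(K+\lambda)/\alpha^2$.*

*Proof.* The lower bound follows from Lemmas 5(a) and 6.

For the upper bound, let $\theta^\circ\in\Theta'$ be obtained from $\theta^*$ by Lemma 7(a). We apply Lemma 1 to $\Theta'$ with $h^\circ=\theta^\circ$ and $\beta=\alpha/2$. The resulting set $S$ is contained in $S_\alpha$. Inequality (7) still holds, so we may take $b=8B$ and $V=24B\log T$.

Let $J$ be the largest $j$ with $\epsilon_j\ge4\Lambda$, or 0 if there is none. Then $\epsilon_J\le8\Lambda$ and $J\lesssim\Lambda$. Using Lemma 7(b) for $j\le J$ and $N_j\le2^{jT}$ for $j>J$, we get

$$A_J\lesssim KB\Lambda^3,\qquad A_\infty\lesssim KB\Lambda^3+T\Lambda^2.$$

Apply Lemma 3 to the losses with this $J$ and $\Gamma=3\log T$. In its last term, write $\ell_\theta-\ell_{\theta'}=G_{\theta-\theta'}+D_\theta-D_{\theta'}$. Lemma 8 bounds the $G$ part. Lemma 3 with $\Gamma=2\alpha$ and $J=\infty$ bounds the $D$ part. Altogether,

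$$W(\ell;S)\lesssim\sqrt{\frac{KB\Lambda^4+\alpha T\Lambda^2}m}+\frac{KB\Lambda^3+T\Lambda^2}m.$$

At the stated sample size, both conditions of Lemma 1 hold. ∎

Thus, at fixed confidence and up to logarithms, knowing the sign of one parameter reduces the $\alpha^{-2}$ term by a factor $T/K$.

### 5.3 Non-Parametric Lipschitz case

For constant $L$ and $M$, the bound stated in [1, Theorem 3] is $O(T^{T+1}/\alpha^{T+2}+\lambda/\alpha^2)$. We use the fact that $X$ lies in an $\ell_1$ ball of radius $K$.

**Theorem 4.** *If $\alpha\le LK/64$, then*

$$\Big(\frac{LK}{C\alpha}\Big)^T\le m_{\rm prop}(\mathcal H_L)\le\Big(\frac{CLK}\alpha\Big)^T+\frac{CM^2(T+\lambda)}{\alpha^2}.$$

*ERM attains the upper bound.*

For fixed $K$, $L$ and $\alpha$, the growth in $T$ is therefore at most singly exponential. The two-step NPL algorithm of [1] is an ERM, so the improved bound applies to it unchanged.

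## 6. Learning Algorithm

The extra confidence term in Theorem 1 comes from the slope alone: when $v=0$, Lemma 4 gives $V\lesssim_M\beta$. This suggests fitting the intercepts by maximum likelihood and hedging over the slope. Split the data into three equal parts.

1. On the first part, compute $\hat\varphi(w)=\min_cP_m\ell_{(w,c)}$ and the interval $I=\{w\in[-B,B]:\hat\varphi(w)\le\min\hat\varphi+T\alpha/2\}$. Let $w_0,\dots,w_{6T}$ be equally spaced points of $I$, including its endpoints.
2. On the second part, compute for each $j$ an ERM $\theta_j$ among the parameters with slope $w_j$.
3. On the third part, choose a probability vector $p$ minimizing
$$P_m\Big[-\log\sum_jp_jq_y^{\theta_j}(x)\Big]+\sum_jp_jP_m\ell_{\theta_j}.$$
Output the response $\sum_jp_jq^{\theta_j}$.

The algorithm solves $O(T)$ convex programs. Step 3 is $Q$-aggregation, for which we use the following case of [10, Theorem A]. Let $N$ fixed functions take values in a bounded interval on which the loss is Lipschitz and strongly convex. Choose weights minimizing the empirical risk of the mixture plus the weighted average of the individual empirical risks. Then, with probability at least $1-\delta$, the mixture's risk exceeds that of the best function by at most $C_0(\log N+\lambda)/m$. The constant $C_0$ depends only on the interval and the Lipschitz and convexity constants.

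**Theorem 5.** *We have $m_{\rm all}(\Theta)\asymp_M(T+\lambda)/\alpha$, and the algorithm attains this bound.*

*Proof.* The lower bound is Lemma 5(a). For the upper bound, give each part $e^{CM}(T+\lambda)/\alpha$ samples and failure probability $\delta/3$.

Let $\varphi(w)=\min_cR(w,c)$. Both $\varphi$ and $\hat\varphi$ are convex. At level $\beta=T\alpha$, Lemma 4 gives $V\lesssim_MT\beta$, so Lemma 1 requires only $e^{O(M)}\lambda/\alpha$ samples. Its two conclusions give $\varphi\le\varphi(w^*)+T\alpha$ on $I$ and $w^*\in I$.

Move from $w^*$ toward the farther endpoint of $I$. A grid point $w_j$ is reached within a fraction $1/(3T)$ of the way. By convexity, $\varphi(w_j)\le\varphi(w^*)+\alpha/3$.

Condition on the first part, and apply Lemmas 1 and 4 to the class with this one slope. Since $v=0$, the second part is large enough to give $R(\theta_j)\le\varphi(w_j)+\alpha/3$.

Finally, the functions $(x,y)\mapsto Tq_y^{\theta_j}(x)$ take values in $[1/\kappa,\kappa]$. On this interval $-\log$ is $\kappa$-Lipschitz and $\kappa^{-2}$-strongly convex. The factor $T$ shifts all risks equally. The aggregation theorem, applied conditionally on the first two parts, shows that Step 3 adds at most $\alpha/3$. ∎

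For constant $M$ and $\alpha\le K/T^2$, the mixture thus saves a factor of order $\min\{T,\lambda\}$ over every proper learner.

## 7. Utility Bounds

Let the defender receive $U_i(x)\in[-1,1]$ when she plays $x$ and target $i$ is attacked. The utility bound of [1] assumes that the data put substantial mass near both the optimal and the computed strategy. It scales as $\alpha^{1/3}$ when the model is correct. For a correct SUQR model, variation among the observed strategies is enough, as was first shown in [3]. Inequality (5) gives the following version for arbitrary distributions of strategies.

**Theorem 6.** *Suppose that the true response is $q^{\theta^*}$ with $\theta^*\in\Theta$, and that $\eta^2=P\|\Pi(x-Px)\|^2>0$. If $\theta\in\Theta$ has $\mathcal E(\theta)\le\alpha$, then the utility lost by optimizing against $q^\theta$ is*

$$\lesssim_M\sqrt\alpha\,\Big(1+\frac K{\eta\sqrt T}\Big).$$

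*Proof.* Fix any $x\in X$ and use the notation of Lemma 4. Along the segment from $\theta^*$ to $\theta$, the derivative of the response has $\ell_1$ norm at most $2\kappa\|\Pi s\|_1/T$. Since $\|z\|_1\le4K$,

$$\|q^\theta(x)-q^{\theta^*}(x)\|_1\le\frac{2\kappa}T\big(\sqrt T\|a\|+4K|v|\big).$$

Apply (5) with $\beta=\alpha$. The lost utility is at most twice this uniform bound. ∎

Combined with Theorem 1, this shows that $O((T+K^2/\eta^2)/\varepsilon^2)$ samples give utility within $\varepsilon$ of the optimum, for constant $M$ and $\delta$.

## 8. Conclusion

We determined the sample complexity of generalized SUQR for constant $M$, both for proper learners and for all learners. We also determined the proper sample complexity for $M\ge64\log(T/\alpha)$. Maximum likelihood is an optimal proper learner in both regimes. The number of resources governs the cost of confidence in the first regime, and the cost of accuracy for deterred adversaries in the second.

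Three gaps remain. We have not found the exact dependence on $M$ between the two regimes. The bounds of Theorem 3 differ by a factor of up to $\Lambda^4$. Theorem 4 leaves open the constant in the base of the exponential.

## Appendix: Proofs

Below, $R_\sigma$ and $R_0$ denote the risks under $P_\sigma$ and $P_0$. In each construction, $P_0$ is obtained by setting $\sigma=0$.

### Proof of Lemma 2

Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(P_\sigma^m\|P_{\sigma'}^m)\le8m\rho\epsilon^2$ for all $\sigma,\sigma'$. If an event has probability at least $1-\delta$ under one law and at most $p$ under another, data processing shows that their divergence is at least $(1-\delta)\log(1/p)-\log2$.

Apply this twice to the event $\langle\sigma,\hat\sigma\rangle\ge k/32$. First compare $P_\sigma^m$ with $P_{-\sigma}^m$, where we may take $p=\delta$. Next draw $\sigma$ uniformly, and compare the joint law of $\sigma$ and the sample with the product of their marginals. Hoeffding's inequality gives $p=e^{-k/2048}$, and the divergence is again at most $8m\rho\epsilon^2$ by convexity. Adding the two bounds,

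$$16m\rho\epsilon^2\ge0.99(\lambda+k/2048)-2\log2\gtrsim k+\lambda.\qquad∎$$

### Proof of Lemma 3

Let $p_j\theta$ be a nearest point to $\theta$ in a minimal $\epsilon_j$-net. Note that $N_0=1$. There are at most $N_j^2$ increments $g_{p_j\theta}-g_{p_{j-1}\theta}$. Each has sup norm at most $24\epsilon_j$ and $L_1(P)$ norm at most $\Gamma$, so its second moment is at most $24\epsilon_j\Gamma$. By Bernstein's maximal inequality, the expected maximum of $|\nu(\cdot)|$ over these increments is

$$\lesssim\sqrt{\Gamma\epsilon_j\log(2N_j)/m}+\epsilon_j\log(2N_j)/m.$$

Sum over $1\le j\le J$ and add the remainder $g_\theta-g_{p_J\theta}$. The remainder tends to zero uniformly as $J\to\infty$. ∎

### Proof of Lemma 5

**(a)** Let $x=0$ always, $k=\lfloor(T-1)/2\rfloor\ge T/4$ and $\epsilon=7\sqrt\alpha\le1/2$. For $j\le k$, give targets $2j-1$ and $2j$ the probabilities $(1+\epsilon\sigma_j)/T$ and $(1-\epsilon\sigma_j)/T$. Give every other target probability $1/T$. This distribution is realized in $\Theta^-$ with $w=0$, so the excess risk of a prediction $\hat q$ is $\mathrm{KL}(P_\sigma\|\hat q)$.

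Let $\hat\sigma_j$ be the sign of $\hat q_{2j-1}-\hat q_{2j}$, with ties broken arbitrarily. Each wrong sign adds at least $2\epsilon/T$ to the $\ell_1$ error. If $\langle\sigma,\hat\sigma\rangle<k/32$, more than $7k/16$ signs are wrong, and the error exceeds $7\epsilon/32$. By Pinsker's inequality, the excess risk then exceeds $\alpha$. Lemma 2 with $\rho\le1$ gives the claim.

**(b)** Let $n=\min\{K,T-1\}$, $\rho=\min\{n/T,4T\alpha\}$ and $\epsilon=8\alpha/\rho$. Note that $\epsilon\ge2/T$. It suffices to prove $m\gtrsim\lambda\rho/\alpha^2$. If $\rho<16\alpha$, this follows from (a). We may therefore assume $\epsilon\le1/2$.

Let $x^0$ equal $1/2$ on the first $n$ targets and 0 elsewhere. For $\sigma\in\{\pm1\}$, define $P_\sigma$ as follows. Draw $y$ uniformly. If $y\le n$, then with probability $\rho T/n$ set $x=x^0+\zeta e_y/2$, where $\zeta$ is a random sign with mean $\sigma\epsilon$. In all other cases set $x=x^0$. These strategies are feasible because $(n+1)/2\le K$. The perturbed points have total mass $\rho$.

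Under $P_0$, the label is uniform and $P_0x_y=P_0(\sum_ix_i/T)$. Hence $\nabla R_0(0)=0$, and convexity gives

$$R_{+1}(\theta)+R_{-1}(\theta)=2R_0(\theta)\ge2\log T\quad\text{for all }\theta\in\Theta.\tag{8}$$

The parameter $\theta^\sigma=\sigma(1,-x^0)\in\Theta$ has scores $\sigma(x-x^0)$. Its loss is $\log T$ on unperturbed points. On a perturbed point, with $t=\sigma\zeta/2$, its loss is at most $\log T-t+(e^t-1)/T$. Using $T\ge4$ and $\epsilon\ge2/T$,

$$R_\sigma(\theta^\sigma)-\log T\le\rho\left(-\frac\epsilon2+\frac{\cosh\frac12-1+\epsilon\sinh\frac12}T\right)\le-\frac{\rho\epsilon}4=-2\alpha.$$

A successful proper output therefore has $R_\sigma\le\log T-\alpha$. By (8), this can hold for only one sign, so the output identifies $\sigma$. Lemma 2 with $k=1$ gives $m\gtrsim\lambda/(\rho\epsilon^2)\asymp\lambda\rho/\alpha^2$. ∎

### Proof of Lemma 6

*Setup.* Let $N=T$ for the class $\Theta$, and $N=\min\{T,4K\}$ for $\Theta^-$. Choose a set $I$ of $N$ targets that contains target $T$. Split it into $k=\lfloor N/4\rfloor$ pairs $(i_j,i'_j)$ and $n=N-2k\ge2$ *anchors*, with $T$ among the anchors.

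We encode a vector $\xi\in[0,1]^T$ that is supported on one target of $I$ as a feasible strategy:

- for $\Theta$, take $x=\xi/4$ and write $\omega=w/4$;
- for $\Theta^-$, take $x=(\mathbf 1_I-\xi)/4$ and write $\omega=-w/4$.

Up to a common shift, the scores are $\omega\xi_i+c_i$ on $I$ and $\omega+c_i$ outside $I$. The largest allowed value of $\omega$ is $b=B/4\ge4\log(T/\alpha)$. Put

$$g=\frac{\log n}b\le\frac14,\qquad\rho=\frac g4,\qquad\epsilon=\frac{32\alpha}{\log n}\le\frac12,$$

so that $\rho\epsilon b=8\alpha$. The distribution $P_\sigma$ of $(\xi,y)$ has the following atoms:

- $(ge_i,i)$ with mass $(1-\rho)/n$, for each anchor $i$;
- $(e_{i'_j},i_j)$ with mass $\rho(1+\epsilon\sigma_j)/(2k)$, for each $j$;
- $(e_{i_j},i'_j)$ with mass $\rho(1-\epsilon\sigma_j)/(2k)$, for each $j$.

*A lower bound on every risk.* On anchor points, keep only the anchors in the normalizing sum. The resulting average loss is convex and symmetric in the anchor intercepts, so it is smallest when they are equal. On pair points, keep only the target with $\xi_i=1$. This gives

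$$R_\sigma(\theta)\ge\phi(\omega)-\frac{\rho\epsilon}k\sum_j\sigma_j(c_{i_j}-c_{i'_j}),\tag{9}$$

where $\phi(\omega)=\rho\omega+(1-\rho)\log(1+(n-1)e^{-g\omega})$. The function $\phi$ is convex, and

$$\phi'(b)=\rho-(1-\rho)g\frac{n-1}{2n-1}\le\frac g4-\frac34\cdot\frac g3=0.$$

Hence $\phi(\omega)\ge\phi(b)$ for all allowed $\omega$.

*A good parameter.* Take $\omega=b$, intercept 0 on anchors and intercept $-B$ outside $I$. Set $c_{i_j}=-b/2+\sigma_jb/4$ and $c_{i'_j}=-b/2-\sigma_jb/4$. At every atom, each score dropped in deriving (9) is at least $b/4$ below a retained score. So (9) is tight to within $Te^{-b/4}\le\alpha$, and

$$\min R_\sigma\le\phi(b)-\rho\epsilon b/2+\alpha=\phi(b)-3\alpha.$$

*Testing.* By (9), a successful output satisfies $\sum_j\sigma_j(\hat c_{i_j}-\hat c_{i'_j})\ge kb/4$. Thus $\hat\sigma_j=(\hat c_{i_j}-\hat c_{i'_j})/(8b)\in[-1,1]$ satisfies $\langle\sigma,\hat\sigma\rangle\ge k/32$. Lemma 2 gives

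$$m\gtrsim\frac{k+\lambda}{\rho\epsilon^2}\asymp\frac{B(k+\lambda)\log n}{\alpha^2}.$$

Both claims follow, since $k\ge N/8$, $n\ge N/2$ and $N\ge\max\{K,4\}$. ∎

### Proof of Lemma 7

**(a)** Choose $\tau$ with $\sum_i(c_i-\tau)_+=KB$. For every $x\in X$, some score $wx_i+c_i$ is at least $\tau$. Otherwise $c_i-\tau<Bx_i$ for all $i$, and summing over the targets with $c_i>\tau$ gives $KB<KB$. So the normalizing sum is always at least $e^\tau$.

Put $c_i'=\max\{c_i,\tau-\Lambda\}$. No score decreases. Since $w\le0$, the normalizing sum increases by at most $Te^{\tau-\Lambda}\le e^\tau\alpha/4$. The loss therefore increases by at most $\alpha/4$. Moreover,

$$(c_i'-\min_lc_l'-\Lambda)_+\le(c_i-\tau)_+,\qquad |c_i'-c_T'|\le|c_i-c_T|\le B.$$

Subtracting $c_T'$ from all intercepts gives a member of $\Theta'$ with the same response.

**(b)** Label each parameter by $\lfloor w/\epsilon\rfloor$ and the integers

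$$n_i=\lfloor4(c_i-\min_lc_l-\Lambda)_+/\epsilon\rfloor.$$

For two parameters with equal labels, the values of $c_i-\min_lc_l$ differ by at most $\epsilon/4+\Lambda\le\epsilon/2$. Since $c_T=0$, the two parameters are within $\epsilon$ in sup norm. Because $\sum_in_i\le4KB/\epsilon$, there are at most $(B/\epsilon+2)(T+1)^{4KB/\epsilon}$ labels. Choose one point for each label that occurs in the subset.

**(c)** Assume $KB<T$, as the claim is otherwise trivial. Let $I$ contain the $\lfloor KB\rfloor$ targets with the largest intercepts. For any $x$, at most $\lfloor KB\rfloor$ targets have $|w|x_i>1$. So the normalizing sum is at least $e^{-1}\sum_{i\notin I}e^{c_i}$. Each numerator is at most $e^{c_i}$, which gives $\sum_{i\notin I}\sup_xq_i^\theta(x)\le e$. The full sum is at most $KB+e\le4KB$. ∎

### Proof of Lemma 8

On the $T$-dimensional space of directions $\Delta=(v,u)$, define the quadratic forms

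$$Q_1(\Delta)=PG_\Delta^2,\qquad Q_2(\Delta)=P\,\mathrm{Var}_q(vx+u)+\sum_i|\pi_i-\bar q_i|u_i^2,$$

where $\mathrm{Var}_q(s)=\sum_iq_is_i^2-\langle q,s\rangle^2$.

*Step 1: on $\mathcal D$, we have $Q_1\lesssim\Lambda^2$ and $Q_2\lesssim\Lambda\alpha$.* The first bound holds because $|G_\Delta|\le32\Lambda$. Let $\Delta=\theta-\theta'$. By (4) and the triangle inequality, the sum in $Q_2$ is at most $16\Lambda\alpha$.

For the variance term, put $r_i=\log(q_i^\theta/q_i)$, $r_i'=\log(q_i^{\theta'}/q_i)$ and $\psi(t)=\min\{t^2,|t|\}$. Then

$$D_\theta=\sum_iq_i(e^{r_i}-1-r_i)\ge\tfrac13\sum_iq_i\psi(r_i),$$

and likewise for $\theta'$. The vector $r-r'$ differs from $vx+u$ by a constant vector, and its entries are at most $32\Lambda$ in absolute value. Since $\psi(t-t')\le4\psi(t)+4\psi(t')$,

$$\mathrm{Var}_q(vx+u)\le\sum_iq_i(r_i-r_i')^2\le32\Lambda\sum_iq_i\psi(r_i-r_i')\lesssim\Lambda(D_\theta+D_{\theta'}).$$

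Take expectations and use (4).

*Step 2: $Q_1\le8Q_2$ on a subspace $F$ of codimension at most $8KB+1$.* Give $\mathbb R^T$ the inner product $\sum_i\bar q_iu_iu_i'$. By Lemma 7(c), the form $u\mapsto P\langle q,u\rangle^2$ has trace

$$\sum_i\frac{Pq_i^2}{Pq_i}\le\sum_i\sup_xq_i\le4KB.$$

So at most $8KB$ of its eigenvalues exceed $1/2$. Let $F$ consist of the directions with $v=0$ and $u$ orthogonal to the corresponding eigenvectors. On $F$ we have $\sum_i\bar q_iu_i^2\le2P\,\mathrm{Var}_q(u)$, and therefore

$$Q_1\le2\sum_i(\bar q_i+\pi_i)u_i^2\le4\sum_i\bar q_iu_i^2+2\sum_i|\pi_i-\bar q_i|u_i^2\le8Q_2.$$

*Step 3.* The form

$$Q=\frac{Q_1}{\Lambda^2}+\frac{Q_2}{\Lambda\alpha}+\frac{\|\cdot\|^2}{T\Lambda^2}$$

is positive definite, and $Q\lesssim1$ on $\mathcal D$. Take a $Q$-orthonormal basis $\Delta_1,\dots,\Delta_T$ that extends a basis of $F$. We have $Q_1(\Delta_l)\le8\Lambda\alpha$ for the vectors in $F$. For the at most $8KB+1$ others, $Q_1(\Delta_l)\le\Lambda^2$. Since $G_\Delta$ is linear in $\Delta$, the Cauchy–Schwarz and Jensen inequalities give

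$$\mathbb E\sup_{\mathcal D}\nu G_\Delta\lesssim\Big(\frac1m\sum_lQ_1(\Delta_l)\Big)^{1/2}\lesssim\sqrt{\frac{KB\Lambda^2+\alpha T\Lambda}m}.\qquad∎$$

### Proof of Theorem 4

*Upper bound.* Put $r_j=K2^{-j}$. By a volume argument, $X$ has an $\ell_1$ net $X_j\subseteq X$ of radius $r_j$ and size at most $(3\cdot2^j)^T$. Take $X_0=\{0\}$. Let $J$ be the least integer with $12Lr_J\le\alpha/32$, so that $2^J\le768LK/\alpha$. Let $p_J(x)$ be a nearest point to $x$ in $X_J$, and let $p_{j-1}(x)$ be a nearest point to $p_j(x)$ in $X_{j-1}$, with ties broken by a fixed rule.

The loss is $2L$-Lipschitz in $x$. The increment $\ell_h(p_j(x),y)-\ell_h(p_{j-1}(x),y)$ is therefore at most $4Lr_j$ in absolute value, and it depends only on $(p_j(x),y)$. Also, $\ell_h(0,y)$ equals $-h_y(0)$ plus a constant. An empirical distribution on $N$ points has expected $\ell_1$ error at most $\sqrt{N/m}$. Hence

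$$\mathbb E\sup_h|\nu\ell_h|\le\frac M2\sqrt{\frac Tm}+\sum_{j=1}^J4Lr_j\sqrt{\frac{T(3\cdot2^j)^T}m}+4Lr_J.$$

If $m\ge T(3\cdot2^J)^T$, the $j$th summand is at most $4Lr_J2^{j-J}$, because $T\ge4$. If also $m\ge256M^2T/\alpha^2$, the right side is at most $\alpha/16$, so $W(\ell;\mathcal H_L)\le\alpha/8$. Apply Lemma 1 with $h^\circ$ a risk minimizer, $\beta=\alpha$, $b=2M$ and $V=4M^2$.

*Lower bound.* Let $r=32\alpha/L\le K/2$. An $\ell_1$ ball of radius $2r$ has volume at most $(4er/T)^T$. So the cube $[0,K/(2T)]^T$ contains $k\ge(K/(8er))^T$ points $x^{j,-}$ at mutual distance at least $2r$. Put $x^{j,+}=x^{j,-}+(r/T)\mathbf 1$. These $2k$ points lie in $X$ and have mutual distance at least $r$.

Let $\chi$ alternate between $1$ and $-1$ on the first $2\lfloor(T-1)/2\rfloor$ targets and vanish elsewhere. Put $\tau=\|\chi\|_1/T\ge1/2$. Under $P_\sigma$, the strategy is uniform on the $2k$ points, and

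$$P_\sigma(y\mid x^{j,\pm})=\frac{1\pm\sigma_j\chi_y/2}T.$$

For $h\in\mathcal H_L$, define

$$\hat\sigma_j(h)=\frac{\langle\chi,\ h(x^{j,+})-h(x^{j,-})\rangle}{\tau TLr}\in[-1,1].$$

Expanding the loss gives

$$R_\sigma(h)=R_0(h)-\frac{8\tau\alpha}k\langle\sigma,\hat\sigma(h)\rangle,\qquad R_0(h)\ge\log T.$$

The values $h(x^{j,\pm})=\pm16\alpha\sigma_j\chi$ are $L$-Lipschitz in each coordinate on the $2k$ points. McShane's extension followed by clipping turns them into a member of $\mathcal H_L$. This member has $\hat\sigma(h)=\sigma$ and

$$R_0(h)\le\log T+\log\cosh(16\alpha)\le\log T+\alpha.$$

Any successful proper output therefore satisfies $8\tau\alpha(1-\langle\sigma,\hat\sigma\rangle/k)\le2\alpha$, so $\langle\sigma,\hat\sigma\rangle\ge k/2$. Lemma 2 with $\epsilon=1/2$ gives $m\gtrsim k\ge(LK/(256e\alpha))^T$. ∎
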